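\documentclass[pre,a4paper]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\bq}{\begin{equation}}
\newcommand{\eq}{\end{equation}}
\newcommand{\fs}{f_{\rm SK}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{{\rm Id}}

\begin{document}
\title{\bf Higher moments of the number of metastable states of Gaussian Ising spin glasses on regular graphs of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the moments $\langle N_s^k\rangle=e^{kNf_k}$ of the number of local energy minima of an Ising spin glass with Gaussian couplings on a $K$-regular graph with $N$ nodes. All results hold for large $K$, uniformly in $N$. For $1\le k=o(K)$ the smallest possible value of $f_k$ is asymptotically the Sherrington-Kirkpatrick value $\fs=0.1992\ldots$, and the largest is $\max\{\fs,\frac12\ln2-\frac{\ln K}{4k}\}$. Thus the degree fixes the growth rate of the moments up to the order $k=(1.6966\ldots)\ln K$, and no further. On complete and on bipartite graphs the value $\fs$ persists for all $k=o(K)$, and upper deviations of $N^{-1}\ln N_s$ have speed $KN$.
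\end{abstract}

\maketitle

\section{Introduction}

The ruggedness of a spin-glass landscape is commonly measured by the number $N_s$ of configurations which are stable against single spin flips. For the Sherrington-Kirkpatrick (SK) model with $N$ spins, the disorder average $\langle N_s\rangle$ grows like $e^{N\fs}$ \cite{tanaka,bray,addario}, where
\bq
\fs=\ln[2\Phi(t)]-t^2/2=0.19922\ldots,\qquad t=\varphi(t)/\Phi(t)=0.5060\ldots
\eq
Here $\varphi$ and $\Phi$ are the standard normal density and distribution function. Waclaw and Burda \cite{wb} evaluated the growth rate of $\langle N_s\rangle$ on a number of $K$-regular graphs by a diagrammatic expansion. They found that it is governed by $K$ and hardly depends on anything else, and they posed the calculation of the moments $\langle N_s^k\rangle$ as an open problem. First moments are now known rigorously for many mean-field models \cite{mckenna}. Second moments of related counts on Erd\H{o}s-R\'enyi graphs were obtained in Refs.~\cite{gamarnik,dandi,minzer}, with numerical or computer-assisted optimization. We know of no earlier determination of the growth rate for moments of growing order, even for the SK model.

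Here we find how far the observation of Ref.~\cite{wb} extends to higher moments when the degree is large. For a finite simple graph with independent standard Gaussian couplings and a real $k\ge1$, put
\bq
f_k=\frac1{kN}\ln\langle N_s^k\rangle .
\eq
This is nondecreasing in $k$. Let $f_k^-$ and $f_k^+$ be its infimum and supremum over all $K$-regular graphs.

\begin{theorem}\label{main}
Let $K\to\infty$ and $k=k(K)\ge1$. If $k/K\to0$, then
\bq
f_k^-=\fs+o(1),\qquad f_k^+=\max\Big\{\fs,\ \frac{\ln2}{2}-\frac{\ln K}{4k}\Big\}+o(1). \label{range}
\eq
If $k/K\to\infty$, then $f_k^-\to\frac12\ln2$ and $f_k^+\to\ln2$.
\end{theorem}

The two expressions under the maximum cross at
\bq
k=c_*\ln K,\qquad c_*=\frac1{2\ln2-4\fs}=1.6966\ldots
\eq
Below this order all $K$-regular graphs have the same exponent up to $o(1)$. For $k\ge c\ln K$ with $c>c_*$ and $k=o(K)$ they do not. The graphs which deviate are lattices decorated with cliques. The SK model and bipartite lattices are far more rigid.

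\begin{theorem}\label{tail}
Let $0<\delta<\frac12\ln2-\fs$. There are $c,C,K_0>0$ such that, on every complete or bipartite $K$-regular graph with $K\ge K_0$,
\bq
e^{-CKN}\le P\big(N_s\ge e^{N(\fs+\delta)}\big)\le e^{-cKN}.
\eq
On these graphs $f_k\to\fs$ whenever $K\to\infty$ and $1\le k=o(K)$.
\end{theorem}

In particular, the upper tail in the SK model has speed $N^2$.

For the upper bounds we choose a weakly correlated measure on the stable states and count many replicas drawn from it. The idea of using many replicas, so that the cost of specifying their magnetization becomes negligible, is Subag's \cite{subag}. The choice of the measure is a variant of the pinning lemma and of related decompositions \cite{montanari,raghavendra,eldan}. The count yields at most $\fs$ per spin, except at spins whose neighbors are nearly all frozen. These exceptional spins produce the second expression in Eq.~(\ref{range}).

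\section{Derivation of the upper bound}

Let $V$ be the set of nodes of a $K$-regular graph, and write $i\sim j$ for neighbors. The local field at node $i$ in a configuration $\sigma\in\{\pm1\}^V$ is
\bq
h_i(\sigma)=\sum_{j\sim i}J_{ij}\sigma_j ,
\eq
and $\sigma$ is stable if $\sigma_ih_i(\sigma)>0$ for all $i$. Almost surely $1\le N_s\le2^N$. The symbols $\langle\cdot\rangle$ and $P$ refer to the couplings.

For a probability measure $\nu$ on configurations we write $H(\nu)$ for its entropy, and $\E$, $\Var$, $\Cov$ for averages under $\nu$ or its powers. We put
\[
m_i=\E\sigma_i,\qquad w_i=1-m_i^2,\qquad C_{ij}=\Cov(\sigma_i,\sigma_j),\qquad s_i=s(m_i),
\]
where $s(m)$ is the entropy of one spin with mean $m$. From $\ln(1+x)\le\sqrt x$ we have $s_i\le\sqrt{w_i}$. Hence, for every $X\subset V$,
\bq
\sum_{i\in X}s_i\le\Big(N\sum_{i\in X}w_i\Big)^{1/2}. \label{sw}
\eq
Fix $\eps\in(0,1/2)$.

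\begin{lemma}\label{measure}
For almost all couplings there is a probability measure $\nu$ on the stable states such that $H(\nu)\ge\ln N_s-\eps N$ and, for all $i\in V$ and $c\in\mathbb R^V$,
\bq
\sum_jC_{ij}^2\le\frac{w_i}{\eps},\qquad \Var\Big(\sum_jc_j\sigma_j\Big)\le\frac1\eps\sum_jc_j^2w_j . \label{si}
\eq
\end{lemma}

\begin{pf}
Let $\nu$ maximize $H(\nu)-\eps\sum_js_j$ among the measures on stable states. Comparison with the uniform measure gives the first claim. If $\E g=0$, then $(1+\theta g)\nu$ is a competitor for small $|\theta|$, with magnetizations $m_j+\theta\Cov(g,\sigma_j)$. The second derivative of the objective at $\theta=0$ is nonpositive. Since $s''(m)=-1/(1-m^2)$, this means
\[
\eps\sum_{j:\,w_j>0}\Cov(g,\sigma_j)^2/w_j\le\Var g .
\]
The choice $g=\sigma_i-m_i$ gives the first inequality in (\ref{si}). For the second, take $g=\sum_jc_j(\sigma_j-m_j)$ and apply the Cauchy-Schwarz inequality to $\Var g=\sum_jc_j\Cov(g,\sigma_j)$.
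\end{pf}

The second inequality in (\ref{si}) is known as spectral independence \cite{anari}. From now on $\nu$ is a measure given by Lemma~\ref{measure}, and
\[
W(X)=\sum_{i\in X}\sum_{j\sim i}J_{ij}^2w_j .
\]
A set of nodes is called independent if it contains no link.

\begin{proposition}\label{basic}
There is $\kappa\ge1$, depending only on $\eps$, such that for each $k\ge1$ the following holds outside an event of probability at most $e^{-kN}$. Let $D\ge\kappa k$, let $I$ be any independent set, and let $T\subset V\setminus I$ satisfy
\[
D_i:=\sum_{j\sim i,\ j\notin I}w_j\ge D\qquad\text{for all }i\in T .
\]
Then
\bq
\ln N_s\le\fs|T|+\sum_{i\notin T\cup I}s_i+\sqrt{\frac{N\,W(I)}{\eps D}}+8\eps N . \label{basiceq}
\eq
\end{proposition}

\begin{pf}
Consider $n$ replicas $\vec\sigma=(\sigma^1,\dots,\sigma^n)$, where $n\ge2$ will depend only on $\eps$ and $k$. Put $\hat m_i=n^{-1}\sum_a\sigma_i^a$. Let $\pi_I(\vec\sigma)$ be the conditional probability that all replicas are stable, given the couplings on the links touching $I$. Define
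\[
\rho_I(\vec\sigma)=\prod_{i\notin I}\frac{e^{-ns(\hat m_i)}}{n+1},\qquad
Z_I=\sum_{\vec\sigma\ {\rm stable}}\frac{\rho_I(\vec\sigma)}{\pi_I(\vec\sigma)} .
\]
The conditional mean of $Z_I$ is the sum of $\rho_I$ over all $\vec\sigma$ with $\pi_I(\vec\sigma)>0$. For such $\vec\sigma$, the spins in $I$ are determined by the remaining spins and the given couplings. The sum of $\rho_I$ over the remaining spins is at most one, because $\binom nj\le e^{ns(2j/n-1)}$. Hence $\langle Z_I\rangle\le1$.

By Markov's inequality, outside an event of probability at most $e^{-kN}$ we have $Z_I\le2^Ne^{kN}\le e^{2kN}$ for all $I$. Fix such couplings, and draw the replicas independently from $\nu$. Jensen's inequality gives $\ln Z_I\ge nH(\nu)+\E\ln(\rho_I/\pi_I)$, so
\bq
nH(\nu)\le2kN+N\ln(n+1)+\E\Big[n\sum_{i\notin I}s(\hat m_i)+\ln\pi_I(\vec\sigma)\Big]. \label{jensen}
\eq

To estimate $\pi_I$ we keep only the stability conditions in $T$. Write $\partial i=\{j\notin I:j\sim i\}$, and let $J'$ be a fresh copy of the couplings. For $i\in T$ and $1\le a\le n$ put
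\[
z_{ia}=\frac{\sigma_i^a}{\sqrt{D_i}}\sum_{j\in\partial i}J'_{ij}\sigma_j^a,\qquad
b_{ia}=\frac{\sigma_i^a}{\sqrt{D_i}}\sum_{j\sim i,\ j\in I}J_{ij}\sigma_j^a .
\]
Then $\pi_I$ is at most the probability, over $J'$ alone, that all coordinates of $z+b$ are positive. Let $\Sigma$ be the covariance matrix of $z$, and let
\bq
\psi(\lambda)=\sup_{u\in\mathbb R}\,[\ln\Phi(u)-\lambda u],\qquad\lambda\ge0 .
\eq
Appendix A shows that, for every vector $\lambda$ with entries in $[0,2]$,
\bq
\ln\pi_I\le\lambda\cdot b+\tfrac12\lambda^T(\Sigma-\Id)\lambda+\sum_{i,a}\psi(\lambda_{ia})+2\ln(1/\eps)\tr(\Id-\Sigma)_++5\eps nN, \label{orth}
\eq
where the subscript $+$ denotes the positive part.

We choose $\lambda_{ia}=t(1-\hat m_i\sigma_i^a)$. Then $\sum_a\lambda_{ia}\sigma_i^a=0$, so any part of the field which is common to all replicas drops out. Suppose that $\xi:=n/(\eps D)\le1$. In Appendix B we deduce from (\ref{si}) that
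\begin{align}
\E\,\lambda\cdot b&\le n\sqrt{N\,W(I)/(\eps D)}, \label{av1}\\
\E\,\lambda^T(\Sigma-\Id)\lambda&\le t^2n\,\E\sum_{i\in T}(1-\hat m_i^2)+4\sqrt\xi\,nN, \label{av2}\\
\E\tr(\Id-\Sigma)_+&\le N+3\sqrt\xi\,nN . \label{av3}
\end{align}
Insert (\ref{orth})--(\ref{av3}) into (\ref{jensen}) and divide by $n$. A node $i\in T$ contributes $\E\Lambda(\hat m_i)$, where
\bq
\Lambda(m)=s(m)+\frac{t^2}2(1-m^2)+\frac{1+m}2\,\psi\big(t(1-m)\big)+\frac{1-m}2\,\psi\big(t(1+m)\big). \label{Lambda}
\eq
We prove in Appendix C that $\Lambda(m)\le\fs$ on $[-1,1]$. A node outside $T\cup I$ contributes $\E s(\hat m_i)\le s_i$, by concavity. Equation (\ref{av1}) gives the square root in (\ref{basiceq}). The remaining terms add up to $N$ times
\[
\frac{2k+\ln(n+1)+2\ln(1/\eps)}{n}+\big[2+6\ln(1/\eps)\big]\sqrt\xi+5\eps .
\]
Take $n=\lceil\kappa_1k\rceil$, with $\kappa_1(\eps)$ so large that the first term is at most $\eps$ for all $k\ge1$. Then take $\kappa(\eps)$ so large that $D\ge\kappa k$ makes the second term at most $\eps$. The bound $\ln N_s\le H(\nu)+\eps N$ completes the proof.
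\end{pf}

The proposition gains nothing at nodes whose neighbors hardly fluctuate. We collect these nodes in the set
\[
S_D=\Big\{i\in V:\sum_{j\sim i}w_j<D\Big\}.
\]

\begin{lemma}\label{weights}
Let $0<D\le K$. Outside an event of probability at most $e^{-DN}$ we have $W(S_D)\le[4\ln(K/D)+16]DN$.
\end{lemma}

\begin{pf}
Put $u=4\ln(K/D)$, and let $\Xi$ be the sum of $(J_{ij}^2-u)_+$ over the $KN/2$ links. Then $W(S_D)\le uDN+2\Xi$. For one link, $\langle e^{(J^2-u)_+/4}\rangle\le1+\sqrt2D/K$. Therefore $P(\Xi\ge8DN)\le\exp(DN/\sqrt2-2DN)\le e^{-DN}$.
\end{pf}

On a regular graph, $S_D$ comes with about as many nearly frozen nodes. For $0<\beta<1$, let $F$ be the set of nodes with more than $\beta K$ neighbors in $S_D$, and let $S'=S_D\setminus F$. Counting the pairs $i\sim j$ with $i\in S_D$, first with weights $w_j$ and then without, gives
\[
\beta K\sum_{j\in F}w_j\le DN,\qquad K|S_D|\le K|F|+\beta KN .
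\]
With (\ref{sw}) it follows that
\bq
\sum_{j\in F}s_j\le N\sqrt{\frac{D}{\beta K}},\qquad |V\setminus(S_D\cup F)|\le N-2|S'|+\beta N . \label{frozen}
\eq
Each node of $S'$ therefore removes about $2\fs$ from the first term of (\ref{basiceq}). The behavior of the moments depends on whether it can return more entropy than that.

\section{Two lower bounds}

We begin with the first moment, for which a known argument \cite{bakshi} suffices. It rests on the following form of the Gaussian correlation inequality (Mulgund's product inequality, stated as Lemma 4.2 in Ref.~\cite{bakshi}; see also Ref.~\cite{nakamura}). If $X_1,\dots,X_N$ are jointly Gaussian standard normal variables, and $g\ge0$ is bounded and log-concave with $\int g\varphi>0$ and $\int xg(x)\varphi(x)dx=0$, then
\[
\Big\langle\prod_ig(X_i)\Big\rangle\ge\Big(\int g\varphi\Big)^N .
\]
Take $X_i=K^{-1/2}\sum_{j\sim i}J_{ij}$. By gauge symmetry, $\langle N_s\rangle=2^NP(X_i>0\text{ for all }i)$. Shifting all couplings by $2t/\sqrt K$ turns this probability into $e^{-t^2N}\langle\prod_ig(X_i)\rangle$, where $g(x)=e^{-tx}$ for $x\ge-2t$ and $g(x)=0$ otherwise. This $g$ is centered because $t=\varphi(t)/\Phi(t)$, and $\int g\varphi=e^{t^2/2}\Phi(t)$. Thus, on every regular graph,
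\bq
f_k\ge f_1\ge\fs . \label{first}
\eq

For $k>1$ we can afford larger shifts. If $\Delta$ is a fixed vector indexed by the links, H\"older's inequality applied to the density $e^{\Delta\cdot J-|\Delta|^2/2}$ gives
\bq
\langle N_s^k\rangle^{1/k}\ge\langle N_s(J+\Delta)\rangle\,\exp\Big(-\frac{|\Delta|^2}{2(k-1)}\Big). \label{holder}
\eq
Suppose that $\theta N$ nodes are covered by disjoint cliques of an even size $r$. Call a clique balanced if its spins sum to zero, and put
\[
e_r=\frac1r\ln\binom r{r/2}.
\]
Then $e_2=\frac12\ln2$, and $e_r\to\ln2$ as $r\to\infty$.

For $x>0$, let $\Delta_{ij}=-x\sqrt K$ inside the cliques and $\Delta_{ij}=0$ elsewhere. There are $e^{\theta Ne_r}2^{(1-\theta)N}$ configurations with all cliques balanced. In each of them the shift adds $x\sqrt K$ to $\sigma_ih_i$ at every covered node. The variables $\sigma_ih_i$ have variance $K$ and nonnegative covariances. By Slepian's inequality \cite{slepian}, such a configuration is stable with probability at least $\Phi(x)^{\theta N}2^{-(1-\theta)N}$. Equation (\ref{holder}) now yields
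\bq
f_k\ge\theta\Big[e_r+\ln\Phi(x)-\frac{(r-1)x^2K}{4(k-1)}\Big]. \label{cliques}
\eq

By Vizing's theorem, the links of a $K$-regular graph split into $K+1$ matchings. Hence (\ref{cliques}) always applies with $r=2$ and $\theta\ge K/(K+1)$. For instance, $x=1.6$ gives $f_k\ge0.21$ for $k\ge8K+1$ and large $K$. No regular graph of large degree keeps the value $\fs$ beyond this order.

\section{The SK model and bipartite lattices}

We now prove Theorem~\ref{tail}. It covers, among others, hypercubes and $d$-dimensional periodic lattices of even side length, for large $d$.

For the lower bound choose $\delta<\delta'<\frac12\ln2-\fs$. By (\ref{cliques}) with $r=2$ and a large $x$, there is $C$ such that $f_k\ge\fs+\delta'$ for $k=CK$ and large $K$. Then
\[
2^{kN}P\big(N_s\ge e^{N(\fs+\delta)}\big)\ge e^{kN(\fs+\delta')}-e^{kN(\fs+\delta)}\ge1 ,
\]
as required.

For the upper bound put
\[
\eps=\delta/14,\qquad L=\lceil1/\eps\rceil,\qquad\eta_0=2^{-10}\eps^6,\qquad\eta_{l+1}=\eta_l^2 .
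\]
Apply Proposition~\ref{basic} with $k=\eta_LK/\kappa$, which is at least one for large $K$. Apply Lemma~\ref{weights} with $D=\eta_lK$ for $l=1,\dots,L$. For large $K$ the exceptional events have total probability at most $e^{-cKN}$, with $c=c(\delta)>0$. We work outside them.

The sets $S_{\eta_lK}\setminus S_{\eta_{l+1}K}$, $0\le l<L$, are disjoint. One of them, say $Y=S_{\eta K}\setminus S_{\eta^2K}$, has at most $\eps N$ nodes. Form $F$ and $S'$ from $S=S_{\eta^2K}$ with $\beta=\eta/2$. By (\ref{frozen}), $\sum_{j\in F}s_j\le N\sqrt{2\eta}\le\eps N$.

There is an independent set $I\subset S'$ with
\bq
|S'\setminus I|\le\tfrac12|S'|+\eps N . \label{half}
\eq
On a bipartite graph, take the larger of the two color classes of $S'$. On a complete graph take $I=\emptyset$: a node of $S'$ has at most $\beta K$ neighbors in $S$, so $|S'|\le\beta K+1\le\eps N$. This is the only place where the type of the graph is used.

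Let $T=V\setminus(S\cup F\cup Y)$. A node $i\in T$ has $\sum_{j\sim i}w_j\ge\eta K$, and it has at most $\eta K/2$ neighbors in $I$. So Proposition~\ref{basic} applies with $D=\eta K/2\ge\kappa k$. Moreover,
\[
W(I)\le W(S)\le[8\ln(1/\eta)+16]\eta^2KN\le16\eta^{3/2}KN .
\]
The square root in (\ref{basiceq}) is therefore at most $N(32\sqrt\eta/\eps)^{1/2}\le\eps N$. The nodes outside $T\cup I$ lie in $F$, in $Y$, or in $S'\setminus I$. Using (\ref{frozen}) and (\ref{half}) we obtain
\bq
\ln N_s\le\fs\,(N-2|S'|)+\tfrac12|S'|\ln2+13\eps N<N(\fs+\delta),
\eq
because $\frac12\ln2=0.346\ldots$ is less than $2\fs=0.398\ldots$ This proves the upper bound.

Finally, $\langle N_s^k\rangle\le e^{kN(\fs+\delta)}+2^{kN}e^{-cKN}$ for every $k\ge1$, and the last term is at most one if $k\le cK$. Since $\delta$ can be arbitrarily small, this and (\ref{first}) give $f_k\to\fs$ for $k=o(K)$.

\section{Lattices decorated with cliques}

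If the subgraph induced by $S'$ contains cliques, its nodes can return more than $2\fs$ each. We now construct graphs on which this happens at a small cost.

Fix an even $r$. Let $G_0$ be any bipartite $d$-regular graph, $d=K-r+1$, with color classes $U$ and $U'$. Take $r$ copies of $G_0$, and join the $r$ copies of each node into a clique. The resulting graph $G_0^{[r]}$ is $K$-regular.

\begin{proposition}\label{example}
Let $r$ be fixed and let $K,k\to\infty$. Then on $G_0^{[r]}$, uniformly in $G_0$,
\bq
f_k\ge\frac{e_r}2-\frac{\ln K}{4k}-o(1). \label{exeq}
\eq
\end{proposition}

\begin{pf}
Fix $0<\gamma<1$ and $x>0$. For large $d$ there is $U_0\subset U$ with $|U_0|\le\gamma|U|$ which contains at least $\gamma d/4$ neighbors of every node of $U'$. To see this, select each node of $U$ with probability $\gamma/2$, and then add all neighbors of those nodes of $U'$ which have too few selected neighbors. By Chernoff's bound, the expected size of the result is at most $|U|(\gamma/2+de^{-\gamma d/16})$.

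Let $B$ consist of all copies of the nodes of $U\setminus U_0$. Then $(1-\gamma)N/2\le|B|\le N/2$, and $B$ induces a disjoint union of $r$-cliques. A node of $B$ has exactly $d$ neighbors outside $B$. A node outside $B$ has at most $d$ neighbors in $B$ and at least $\gamma d/4$ outside. We shall count the $e^{|B|e_r}$ configurations which are balanced on the cliques of $B$ and equal to $+1$ elsewhere.

For $i\in B$ put $y_i=\sum_{j\sim i,\,j\notin B}J_{ij}$. Let $\mathcal A$ be the event that $|y_i|\le1$ for all $i\in B$ and that all couplings inside $B$ lie in $[-2-1/r,-2]$. These conditions involve disjoint sets of links. Hence
\[
P(\mathcal A)\ge(c_r/\sqrt K)^{N/2}
\]
for some $c_r\in(0,1)$. On $\mathcal A$, each of our configurations is stable at every $i\in B$, since
\[
\sigma_ih_i\ge r-(2+1/r)(r/2-1)-1>0 .
\]

To stabilize the other nodes, let $\Delta_{ij}=4(x\sqrt K+1)/(\gamma d)$ on the links with both ends outside $B$, and $\Delta_{ij}=0$ elsewhere. Then $|\Delta|^2=O(N)$. In each of our configurations, the shift adds at least $x\sqrt K+1$ to every field outside $B$.

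Condition on the $y_i$ and on the couplings inside $B$, with values in $\mathcal A$. The unshifted fields $h_j$, $j\notin B$, remain jointly Gaussian. Their variances are at most $K$, and their means are $\sum_{i\sim j,\,i\in B}\sigma_iy_i/d\ge-1$. By \v{S}id\'ak's inequality \cite{sidak}, all of them lie within $x\sqrt K$ of their means with probability at least $[2\Phi(x)-1]^N$. Thus
\[
\langle N_s(J+\Delta)\,|\,\mathcal A\rangle\ge e^{|B|e_r}[2\Phi(x)-1]^N .
\]
The shifted couplings are independent of $\mathcal A$, so (\ref{holder}) also holds conditionally on $\mathcal A$. From $\langle N_s^k\rangle\ge P(\mathcal A)\langle N_s^k|\mathcal A\rangle$ we get
\[
f_k\ge\frac{1-\gamma}2\,e_r+\ln[2\Phi(x)-1]-\frac{\ln K}{4k}-O(1/k),
\]
with a constant depending only on $r$, $\gamma$ and $x$. Now let $K,k\to\infty$, and afterwards $\gamma\to0$ and $x\to\infty$.
\end{pf}

The case $r=4$ already gives $e_4/2=\frac18\ln6=0.2239\ldots>\fs$. If $G_0$ is a hypercube, then $G_0^{[4]}$ is the $(K-1)$-dimensional hypercube with one additional link at each node, namely the diagonals of a family of parallel squares. On this graph $f_k\ge0.201$ for $k\ge11\ln K$ and large $K$. On the plain hypercube of the same degree, $f_k$ tends to $\fs$ for all $k=o(K)$.

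\section{Arbitrary $K$-regular graphs}

We complete the proof of Theorem~\ref{main} by showing that the construction above is optimal.

Let $k=o(K)$. The value of $f_k^-$ follows from (\ref{first}) and Theorem~\ref{tail}. The lower bound on $f_k^+$ follows from (\ref{first}) and, for $k\ge\ln K$, from (\ref{exeq}) with arbitrarily large $r$. For $k\le\ln K$ the maximum in (\ref{range}) equals $\fs$. As $f_k$ is nondecreasing, it remains to prove the upper bound for $\ln K\le k=o(K)$.

Fix $\eps$, and put $D=\kappa k$, $\beta=\eps$ and $S=S_D$. For large $K$ we have $D\le\eps^3K$. Exclude the exceptional events of Proposition~\ref{basic} and Lemma~\ref{weights}, whose total probability is at most $2e^{-kN}$. With $I=\emptyset$ and $T=V\setminus(S\cup F)$, Eqs.~(\ref{basiceq}) and (\ref{frozen}) give
\bq
\ln N_s\le\fs\,(N-2|S'|)+\sum_{i\in S'}s_i+10\eps N,\qquad |S'|\le\frac{1+\eps}2N . \label{general}
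\eq

A spin in $S$ feels a nearly constant field, so it can fluctuate only if this field is small. To make this precise, note that in a stable state
\[
(\sigma_i-m_i)h_i=(1-m_i\sigma_i)|h_i|\ge\tfrac12w_i|h_i| .
\]
Hence $w_i\,\E|h_i|\le2\Cov(\sigma_i,h_i)\le2\sqrt{\Var h_i}$. By (\ref{si}) and Lemma~\ref{weights},
\[
\E\sum_{i\in S}w_i|h_i|\le2\sqrt{N\,W(S)/\eps}\le\eps^2h_0N,\qquad h_0:=2\eps^{-5/2}\sqrt{(4\ln K+16)D}.
\]
Choose a configuration $\sigma$ for which the sum does not exceed its mean, and let $B=\{i\in S':|h_i(\sigma)|\le h_0\}$. Then $\sum_{i\in S'\setminus B}w_i\le\eps^2N$. By (\ref{sw}) and (\ref{general}),
\bq
\ln N_s\le(\fs+11\eps)N+(\ln2-2\fs)|B| . \label{withB}
\eq

The set $B$ has at most $(1+\eps)N/2$ nodes, and each of them has at most $\eps K\le K/2$ neighbors in $B$. Consider any fixed set $B$ with these two properties and any fixed $\sigma$. Given the couplings inside $B$, the fields $h_i(\sigma)$, $i\in B$, are independent Gaussians with variances at least $K/2$. They all lie in $[-h_0,h_0]$ with probability at most $(2h_0/\sqrt K)^{|B|}$.

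There are at most $4^N$ pairs $(B,\sigma)$. The exceptional events contribute at most $2^{kN}\cdot2e^{-kN}\le2$ to the $k$-th moment. Therefore (\ref{withB}) implies
\[
\langle N_s^k\rangle\le2+4^Ne^{kN(\fs+11\eps)}\max_{0\le j\le(1+\eps)N/2}\Big[\frac{2h_0}{\sqrt K}\,e^{k(\ln2-2\fs)}\Big]^j .
\]
Since $k\ge\ln K$, we have $\ln(2h_0)=O(\ln k)=o(k)$. Consequently, uniformly over the graphs,
\[
f_k\le\fs+11\eps+\frac{1+\eps}2\Big(\ln2-2\fs-\frac{\ln K}{2k}\Big)_++o(1).
\]
Letting $\eps\to0$ proves (\ref{range}).

Now let $k/K\to\infty$. Equation (\ref{cliques}) with $r=2$ and large $x$ gives $f_k^-\ge\frac12\ln2-o(1)$. On a regular bipartite graph $N_s\le2^{N/2}$, because in a stable state the spins of one class determine those of the other. So $f_k^-\to\frac12\ln2$. On complete graphs and on $G_0^{[r]}$, Eq.~(\ref{cliques}) applies with $\theta\to1$ for any fixed even $r$. As $f_k\le\ln2$, we obtain $f_k^+\to\ln2$. This proves Theorem~\ref{main}. The results are collected in Table~\ref{results}.

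\begin{table}[ht]
\begin{tabular}{l|c|c|c}
\hline
Graph & $1\le k\le c_*\ln K$ & $c_*\ln K\le k=o(K)$ & $k/K\to\infty$\\
\hline
SK model & $\fs$ & $\fs$ & $\ln2$\\
any bipartite $K$-regular graph & $\fs$ & $\fs$ & $\frac12\ln2$\\
\hline
infimum over $K$-regular graphs & $\fs$ & $\fs$ & $\frac12\ln2$\\
supremum over $K$-regular graphs & $\fs$ & $\frac12\ln2-\frac{\ln K}{4k}$ & $\ln2$\\
\hline
\end{tabular}
\caption{\label{results}The exponent $f_k$, up to an error which vanishes as $K\to\infty$, uniformly in $N$.}
\end{table}

\section{Conclusion}

For Gaussian couplings and large $K$, the insensitivity to the graph which Waclaw and Burda observed for $\langle N_s\rangle$ extends to all moments of order up to $c_*\ln K$, and the constant $c_*$ cannot be increased. The obstruction is a rare sample in which half of the spins freeze and their fields on the other half nearly cancel. This has probability about $K^{-N/4}$ and can release up to $2^{N/2}$ stable states. The graphs $G_0^{[r]}$ may be connected and arbitrarily large, so the effect survives the thermodynamic limit. On complete and bipartite graphs the mechanism is ineffective, and the exponent $\fs$ holds for all $k=o(K)$.

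We have not determined $f_k$ when $k$ is proportional to $K$. Our upper bounds are also too crude to be useful at the small degrees treated in Ref.~\cite{wb}. Both regimes call for different methods.

\section*{Appendix A}

Here we prove Eq.~(\ref{orth}). Let $z$ be a centered Gaussian vector in $\mathbb R^M$ with covariance $\Sigma$, and let $\lambda\in[0,2]^M$. Inequalities between vectors are coordinatewise.

Suppose first that $0<\Sigma\le\Id$, and put $v=(\Sigma-\Id)\lambda$. For every $u\in\mathbb R^M$,
\begin{align*}
u^T\Sigma^{-1}u&=(u-\Sigma\lambda)^T\Sigma^{-1}(u-\Sigma\lambda)+2\lambda\cdot u-\lambda^T\Sigma\lambda\\
&\ge|u-\Sigma\lambda|^2+2\lambda\cdot u-\lambda^T\Sigma\lambda=|u-v|^2+\lambda\cdot v .
\end{align*}
Integrating the density gives $P(z+b>0)\le(\det\Sigma)^{-1/2}e^{-\lambda\cdot v/2}\prod_j\Phi(b_j+v_j)$. By definition, $\ln\Phi(b_j+v_j)\le\psi(\lambda_j)+\lambda_j(b_j+v_j)$. Hence
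\bq
\ln P(z+b>0)\le\lambda\cdot b+\tfrac12\lambda^T(\Sigma-\Id)\lambda+\sum_j\psi(\lambda_j)+\tfrac12\sum_j(-\ln\omega_j)_+ , \label{orth0}
\eq
where the $\omega_j$ are the eigenvalues of $\Sigma$.

This bound holds for every $\Sigma>0$. Indeed, write $z=z'+z''$ with independent summands of covariances $\Sigma-(\Sigma-\Id)_+$ and $(\Sigma-\Id)_+$. Apply (\ref{orth0}) to $z'$ with offset $b+z''$. The average of the factor $e^{\lambda\cdot z''}$ then supplies the missing part of the quadratic form.

Finally let $\Sigma\ge0$ be arbitrary, and let $g$ be an independent standard Gaussian vector. Since $\Phi(1/\eps)\ge e^{-\eps}$,
\[
P(z+b>0)\le e^{\eps M}P\big(z+\eps^2g+b+\eps(1,\dots,1)>0\big).
\]
Apply (\ref{orth0}) on the right. The first two terms grow by at most $2\eps M+2\eps^4M$. The function $(-\ln(\omega+\eps^4))_+$ is convex, equals $4\ln(1/\eps)$ at $\omega=0$, and vanishes for $\omega\ge1$. It is therefore at most $4\ln(1/\eps)(1-\omega)_+$. With $M=n|T|\le nN$ we arrive at (\ref{orth}).

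\section*{Appendix B}

Here we prove Eqs.~(\ref{av1})--(\ref{av3}). Put $\tilde\sigma_i^a=\sigma_i^a-m_i$ and
\[
Q_{ij}=\sum_a(\sigma_i^a-\hat m_i)\sigma_j^a=\frac{n-1}n\sum_a\tilde\sigma_i^a\tilde\sigma_j^a-\frac1n\sum_{a\ne a'}\tilde\sigma_i^a\tilde\sigma_j^{a'} .
\]
The product of the last two sums has mean zero. Also $(\tilde\sigma_i^a)^2=w_i-2m_i\tilde\sigma_i^a$, so $\E(\tilde\sigma_i^a\tilde\sigma_j^a)^2=w_iw_j+4m_im_jC_{ij}$. It follows that $\E Q_{ij}=(n-1)C_{ij}$ and
\bq
\E Q_{ij}^2=(n-1)w_iw_j+\frac{4(n-1)^2}n\,m_im_jC_{ij}+\frac{(n-1)^3+n-1}n\,C_{ij}^2 . \label{Q2}
\eq

{\it The linear term.} Since $\lambda_{ia}\sigma_i^a=t(\sigma_i^a-\hat m_i)$,
\[
\E\,\lambda\cdot b=t(n-1)\sum_{j\in I}\Cov\Big(\sigma_j,\sum_{i\sim j,\ i\in T}\frac{J_{ij}\sigma_i}{\sqrt{D_i}}\Big)\le n\sum_{j\in I}\Big(\frac1{\eps D}\sum_{i\sim j}J_{ij}^2w_i\Big)^{1/2},
\]
by (\ref{si}). The Cauchy-Schwarz inequality gives (\ref{av1}).

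{\it The quadratic term.} We have $\lambda\cdot z=t\sum_{i\in T}D_i^{-1/2}\sum_{j\in\partial i}J'_{ij}Q_{ij}$. Each link occurs at most twice, so
\[
\lambda^T\Sigma\lambda\le2t^2\sum_{i\in T}D_i^{-1}\sum_{j\in\partial i}Q_{ij}^2 .
\]
By (\ref{si}), $|\sum_{j\in\partial i}m_jC_{ij}|\le\sqrt{D_i/\eps}$ and $\sum_jC_{ij}^2\le1/\eps$. Equation (\ref{Q2}) then yields
\[
D_i^{-1}\sum_{j\in\partial i}\E Q_{ij}^2\le(n-1)w_i+\frac{4n}{\sqrt{\eps D}}+\frac{n^2}{\eps D}\le(n-1)w_i+5n\sqrt\xi .
\]
Now use $(n-1)w_i=n\,\E(1-\hat m_i^2)$, $|\lambda|^2=t^2n\sum_{i\in T}(1-\hat m_i^2)$ and $10t^2<4$ to obtain (\ref{av2}).

{\it The trace.} Let $\Gamma$ be the covariance matrix, over $J'$, of the variables $\tilde z_{ia}=D_i^{-1/2}\sum_{j\in\partial i}J'_{ij}\tilde\sigma_j^a$, $i\in T$. The covariance matrix of the variables $\sigma_i^az_{ia}$ has the same spectrum as $\Sigma$. The difference $\sigma_i^az_{ia}-\tilde z_{ia}$ does not depend on $a$. These two covariance matrices thus agree, as quadratic forms, on the subspace $\{v:\sum_av_{ia}=0\text{ for all }i\}$, which has codimension $|T|$. By Cauchy's interlacing theorem, the $(j+|T|)$-th smallest eigenvalue of $\Sigma$ is at least the $j$-th smallest eigenvalue of $\Gamma$. Hence
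\bq
\tr(\Id-\Sigma)_+\le N+\tr(\Id-\Gamma)_+\le N+\big[nN\tr(\Gamma-\Id)^2\big]^{1/2}. \label{inter}
\eq
The matrix $\Gamma-\Id$ has three kinds of entries. By (\ref{si}) and $|\tilde\sigma_i^a|\le2$,
\begin{align*}
\E(\Gamma_{ia,ia}-1)^2&=\frac4{D_i^2}\Var\Big(\sum_{j\in\partial i}m_j\sigma_j\Big)\le\frac4{\eps D},\\
\E\,\Gamma_{ia,ia'}^2&=\frac1{D_i^2}\sum_{j,l\in\partial i}C_{jl}^2\le\frac1{\eps D}\qquad(a\ne a'),\\
\sum_{j\ne i}\E\,\Gamma_{ia,ja'}^2&=\sum_{j\in\partial i\cap T}\frac{\E(\tilde\sigma_j^a\tilde\sigma_i^{a'})^2}{D_iD_j}\le\sum_{j\in\partial i}\frac{4w_j}{D_iD}=\frac4D\qquad(\text{all }a,a').
\end{align*}
Summing over $i$, $a$ and $a'$ gives $\E\tr(\Gamma-\Id)^2\le9\xi nN$. With (\ref{inter}) and Jensen's inequality, this proves (\ref{av3}).

\section*{Appendix C}

Here we show that the function (\ref{Lambda}) is at most $\fs$. We have $\Lambda(\pm1)=0$. Also $\psi(t)=\ln\Phi(t)-t^2$, so $\Lambda(0)=\fs$. As $\Lambda$ is even, it suffices to prove that it is concave on $(-1,1)$.

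Let $\ell(u)=\varphi(u)/\Phi(u)$ and $\mu(u)=u+\ell(u)$, so that $\ell'=-\ell\mu$. Sampford's inequalities \cite{sampford} state that $-1<\ell'<0$ and $\ell''>0$. Thus $\mu$ is positive and increasing, and $\ell\mu$ is decreasing. At $\lambda=\ell(u)$ we have
\[
\psi'(\lambda)=-u=\lambda-\mu,\qquad\psi''(\lambda)=\frac1{\lambda\mu}.
\]
Put $p=(1+m)/2$, $q=1-p$ and $\tau=2t$, and note that $1.02<\tau^2<1.03$. Then $\Lambda=s+\tau^2pq/2+p\,\psi(\tau q)+q\,\psi(\tau p)$. Using $1/(pq)=2+p/q+q/p$, we find
\begin{align*}
\frac{d^2\Lambda}{dp^2}&=-\frac1{pq}-\tau^2-2\tau[\psi'(\tau q)+\psi'(\tau p)]+\tau^2[p\,\psi''(\tau q)+q\,\psi''(\tau p)]\\
&=R(\tau q)+R(\tau p),
\end{align*}
where, for $\lambda=\ell(u)$ and $y=\mu(u)/\tau$,
\[
R(\lambda)=-1-\tfrac32\tau^2+2\tau^2y-\Big(\frac\tau\lambda-1\Big)\Big(1-\frac1y\Big),\qquad\frac\tau\lambda=\frac{\tau^2y}{\ell\mu}.
\]
We check that $R<0$, using $\ell(1)=0.28\ldots$

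First let $u\le1$, so that $y<1.3$. At $u=t$ we have $y=1$ and $\ell\mu=\tau^2/2$. Hence $\tau/\lambda-2y$ and $1-1/y$ both have the sign of $u-t$. Replacing $\tau/\lambda$ by $2y$ can therefore only increase $R$, and
\[
R\le2-\tfrac32\tau^2+2(\tau^2-1)y-\frac1y\le0.47+0.06y-\frac1y<0 .
\]
Now let $u\ge1$. Then $y>1$ and $\ell\mu<0.38$, so $\tau/\lambda\ge2.6y$. This gives
\[
R\le1.07-0.54y-\frac1y\le1.07-2\sqrt{0.54}<0 .
\]
Thus $\Lambda$ is concave, and $\Lambda\le\fs$.

\end{document}
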